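# The Price of Bounded Service Binding in Network-Cloud Workflows with Loops

Claude

*Autonomous unpublished manuscript*

**Abstract**—A service broker usually binds each component of a workflow to one service and uses it in every iteration of a loop. We ask how much quality of service (QoS) is lost with at most $r$ services per component, compared with free re-selection in every iteration. Our workflows consist of sequences, parallel blocks, conditions evaluated by their mean, and fixed-count loops, nested to any depth. The weight of a network link depends on the services at both of its ends. Of the $K$ additive metrics, $M$ are time metrics, which take the maximum over parallel branches, and the rest are summed. The objective is the largest ratio of a metric to its bound. We prove that the worst-case loss factor is exactly $K$ for $r=1$ and tends to exactly $\max\{M,1\}$ as $r$ grows. For $M=1$ and fixed $K\ge2$, it lies between $1+\Omega(1/\sqrt{\log r})$ and $1+O(\log\log r/\sqrt{\log r})$. The upper bound is independent of workflow size, nesting depth and loop counts. For $M=K$, no fixed $r$ improves on $r=1$. For two metrics without network coupling, in contrast, the factor is $1+O(1/r)$. For fixed $K$ and accuracy, a polynomial-time algorithm attains our upper bounds for coupled workflows up to that accuracy.

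**Index Terms**—Service composition, quality-of-service (QoS), loops, time-cost tradeoff, approximation algorithm

## 1 Introduction

A composite cloud service consists of computing services and the network links between them, and both contribute to its end-to-end performance. Huang et al. [1] model such a service by a graph with $K$ QoS weights on each link. They seek the composition that minimizes the largest ratio of an end-to-end weight to its bound. Their Lemma 1 reduces other flow structures to sequential ones. In particular, it replaces a loop of $T$ iterations by $T$ times its body.

This rule assumes that all iterations use the same services. The assumption is harmless for one metric, but not for several. Suppose a laboratory runs 100 rounds of an analysis within 500 minutes and 500 dollars. One provider takes 1 minute and 9 dollars per round, and another takes 9 minutes and 1 dollar. Either provider alone exceeds a bound by 80 percent, while alternating between them meets both bounds.

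Free re-selection has its own drawback, since every service used must be contracted and provisioned. This leads to the question of this paper: *how many services per component are needed to come close to free re-selection?*

For one loop around one task, a small mixture of services is enough. Nested loops are harder. The service chosen in an outer iteration changes the link weights seen by the inner loops. Mixtures may therefore multiply from level to level, and errors may accumulate.

Let $P_{K,M}(r)$ be the worst-case factor lost with $r$ services per component. Here $M$ of the $K$ metrics take a maximum over parallel branches. We allow sequences, parallel blocks, mean-value conditions and fixed-count loops. The case structure of [1] is excluded for a reason given in Section 2.2. Our contributions are as follows.

- We prove that $P_{K,M}(1)=K$ and $\lim_{r\to\infty}P_{K,M}(r)=\max\{M,1\}$. Thus a bounded number of services can approach the unrestricted optimum on all workflows if and only if $M\le1$.
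- For $M=1$ and fixed $K\ge2$, we show that a factor $1+\epsilon$ requires $2^{\Omega(\epsilon^{-2})}$ services per component in the worst case, and that $2^{O(\epsilon^{-2}\log^2(1/\epsilon))}$ always suffice.
- We trace the difficulty to the network. For two metrics without coupling between components, $O(1/\epsilon)$ services suffice, even when $M=2$.
- We give an algorithm that finds compositions attaining the upper bounds on $P_{K,M}$ up to a factor $1+\epsilon$. For fixed $K$ and $\epsilon$ it runs in polynomial time, even with loop counts written in binary.

Section 2 presents the model. Section 3 gives the algorithm and the upper bounds. Section 4 proves the lower bounds and examines the role of the network. Section 5 discusses related work, and Section 6 concludes.

## 2 Modeling Service Binding in Workflows with Loops

### 2.1 System Model

Each service component has a finite set of candidate services. A *block* has an entry component and an exit component, called its *terminals*. There are five kinds of block.

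- A *link* has a set of allowed pairs $(a,b)$ of candidates for its terminals. Each allowed pair has a nonnegative weight vector $(w_1,\dots,w_K)$.
- In a *sequence* $B_1;B_2$, the exit of $B_1$ is the entry of $B_2$. We call it the middle component.
- In a *parallel block* $B_1\parallel B_2$, the two parts share both terminals.
- In a *condition*, two parts share both terminals and have probabilities $q$ and $1-q$, where $0<q<1$.
- A *loop* $T\times B_1$ has the terminals of its body $B_1$.

The parts of a block share no other components. A workflow is a block whose terminals, the portals, have one candidate each. Node weights such as processing latency can be placed on a link between two copies of a component. Capacity constraints are handled by deleting candidates, as in [1].

A *state* $\sigma=(B,a,b)$ is a block with candidates chosen for its terminals. A *plan* for $\sigma$ is defined recursively.

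- A link has one plan if $(a,b)$ is allowed, and none otherwise.
- A plan for a sequence consists of a middle candidate and plans for the two resulting states $\sigma_1,\sigma_2$.
- A plan for a parallel block or a condition consists of plans for its two parts.
- A plan for a loop consists of $T$ plans for $\sigma_1=(B_1,a,b)$, called its *iterations*.

The occurrences of subplans in a plan are its *executions*. They form a tree.

Weights add over sequences and over the iterations of a loop. At a condition they are averaged with probabilities $q$ and $1-q$. At a parallel block, the first $M$ weights, the *time metrics*, take the maximum. The other $K-M$ weights, the *cost metrics*, add. These are the aggregation rules of [1], except that iterations may differ. All guarantees below concern these aggregated values.

Constraining processing latency and link delay separately gives $M=2$. Constraining only their sum along each branch gives $M=1$.

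### 2.2 Problem Formulation

Given positive bounds $W_1,\dots,W_K$, put $\eta(\pi)=\max_k w_k(\pi)/W_k$ for a plan $\pi$. We consider only workflows that have a plan.

**Definition 1.** *An $r$-plan uses at most $r$ distinct candidates for each component. Let $\eta_r$ be the minimum of $\eta$ over $r$-plans, and $\eta_\infty$ its minimum over all plans.*

**Problem 1.** *Determine the price of $r$-binding $P_{K,M}(r)$, the least $\rho$ such that $\eta_r\le\rho\,\eta_\infty$ for all workflows and bounds.*

Our upper bounds control a stronger measure than the number of candidates.

**Definition 2.** *Write each loop execution as a list of groups, each consisting of copies of one plan for the body. The width of a link execution is 1. The width of a loop execution is the sum of the widths of these body plans, one per group. The width of any other execution is the larger width of its two parts.*

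TABLE 1. Notations and Symbols

| Symbol | Meaning |
|---|---|
| $K$, $M$ | numbers of metrics and of time metrics |
| $r$ | number of services allowed per component |
| $T$ | loop count |
| $\sigma$, $\pi$ | state and plan |
| $t(\pi)$, $c(\pi)$ | time and cost when $K=2$, $M=1$ |
| $P_{K,M}(r)$ | price of $r$-binding |

**Lemma 1.** *(a) A plan of width at most $r$ is an $r$-plan.*

*(b) Define a single time metric on links by $t=\max_{k\le M}w_k/W_k$. Then every plan satisfies*
$$\max_{k\le M}\frac{w_k(\pi)}{W_k}\le t(\pi)\le\sum_{k\le M}\frac{w_k(\pi)}{W_k}.$$

*Proof.* Part (a) follows by induction on the block. Each weight of a plan is a monotone, positively homogeneous and subadditive function of the weights of its link executions. This function is the same for all time metrics, which gives (b). □

The *case* structure of [1] reports the weights of its fastest branch, and under this rule the price at $r=1$ is unbounded. Let one branch repeat $T$ times a task with (time, cost) options $(1,0)$ and $(0,1)$. Let the other branch have weights $(T-\frac12,T)$, and take $W=(T,1)$. A single fast iteration gives $\eta=1$, but both 1-plans cost $T$. We therefore omit this structure.

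## 3 An Approximation Algorithm with Bounded Binding

### 3.1 Algorithm

Algorithm 1 searches among plans of width at most $r$. It trims Pareto sets in the standard way [2], [3], with an added width budget.

Two weight vectors lie in the same *cell* if, in each coordinate, both are zero or both belong to the same interval $[(1+\delta)^i,(1+\delta)^{i+1})$. The operation Trim keeps one object per cell. When the objects are lists of groups, it keeps one with the most iterations. Let $\mathcal N_T=\{\min(T,\lfloor(1+\delta)^i\rfloor):i\ge0\}$.

**Algorithm 1.** Bounded Composition

*Input:* a workflow with $n$ blocks and rational data, bounds $W$, an integer $r$, and $\epsilon\in(0,1]$.
*Output:* a plan of width at most $r$.

1. Set $\delta=\epsilon/(2n(r+1))$.
2. For each state $\sigma$, bottom-up, and each $\rho=1,\dots,r$, compute a table $A[\sigma,\rho]$.
   - For a link, store its plan, if it has one.
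   - For a block with two parts, combine the entries of $A[\sigma_1,\rho]$ and $A[\sigma_2,\rho]$ in all ways, over all middle candidates if it is a sequence. Apply Trim.
   - For a loop, let $Q[0]$ contain the empty list. For every $1\le\rho'\le\rho$, extend each list in $Q[\rho-\rho']$ in all ways by one group, with a count in $\mathcal N_T$ and a plan in $A[\sigma_1,\rho']$. Apply Trim to obtain $Q[\rho]$. Store those lists that have at least $T$ iterations, after deleting the surplus.
3. Return an entry of $A[\mathrm{root},r]$ that minimizes $\eta$.

### 3.2 Analysis

**Theorem 1.** *On an input of length $L$, Algorithm 1 runs in time $(Lr/\epsilon)^{O(K)}$. Its output has $\eta$ at most $1+\epsilon$ times the minimum over plans of width at most $r$.*

*Proof.* Nonzero weights have bit length polynomial in $L$ and $\log r$. Hence there are $(Lr/\epsilon)^{O(K)}$ cells, which gives the running time.

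We claim that at a block of height $i$, every plan of width at most $\rho$ is matched by an entry of $A[\sigma,\rho]$ within a factor $(1+\delta)^{i(r+1)}$ in every weight. A block with two parts adds one trimming. At a loop, replace the plan of each group by its matching entry and round its count up to $\mathcal N_T$. This rounding loses a factor of at most $1+\delta$. Append the groups one at a time, with width budgets summing to $\rho$. There are at most $r$ trimmings, and none reduces the number of iterations. The claim follows, and $(1+\delta)^{n(r+1)}\le1+\epsilon$. □

It remains to compare small width with free re-selection. We first treat one time metric $t$ and one cost metric $c$. In Lemmas 2–5, all link weights are assumed positive.

**Deadline functions.** A *split* is a finitely supported positive random variable $Z$ with mean 1. It describes how a loop divides its deadline among its iterations. A *rule* $\mathcal A$ gives, for each $T$, a set $\mathcal A_T$ of splits that contains the trivial split $Z\equiv1$. Put
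$$(L_T^{\mathcal A}f)(x)=\inf_{Z\in\mathcal A_T}\mathbb E f(xZ).$$
Define $F_\sigma=F^{\mathcal A}_\sigma:(0,\infty)\to(0,\infty]$ as follows.

- For a link, $F_\sigma(x)$ is its cost if the pair is allowed and its time is at most $x$. Otherwise $F_\sigma(x)=\infty$.
- For a sequence, it is the infimum of $F_{\sigma_1}(x_1)+F_{\sigma_2}(x_2)$ over middle candidates and $x_1+x_2=x$.
- For a parallel block, it is $F_{\sigma_1}(x)+F_{\sigma_2}(x)$.
- For a condition, it is the infimum of $qF_{\sigma_1}(x_1)+(1-q)F_{\sigma_2}(x_2)$ over $qx_1+(1-q)x_2=x$.
- For a loop, it is $T\,(L^{\mathcal A}_TF_{\sigma_1})(x/T)$.

These functions are nonincreasing. The *static rule* $\mathcal S$ has only the trivial split, and $F^{\mathcal S}_\sigma(x)$ is the least cost of a width-one plan with time at most $x$. The *exact rule* $\mathcal E$ has all splits whose probabilities are multiples of $1/T$. By induction, every plan $\pi$ for $\sigma$ satisfies
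$$F^{\mathcal E}_\sigma(t(\pi))\le c(\pi).\tag{1}$$

The next lemma keeps errors from accumulating. It stretches all deadlines by one random factor, which is paid for only once.

**Lemma 2.** *Let $\mathcal A,\mathcal B$ be rules and let $U\ge1$ be a random variable. Suppose that*
$$\mathbb E\,(L_T^{\mathcal A}f)(U)\le\mathbb E f(UZ)\tag{2}$$
*for every $T$, every $Z\in\mathcal B_T$ independent of $U$, and every nonincreasing $f:(0,\infty)\to[0,\infty]$. Then $\mathbb E F^{\mathcal A}_\sigma(Ux)\le F^{\mathcal B}_\sigma(x)$ for all $\sigma$ and $x$.*

*Proof.* We use induction on the block. The link case follows from $U\ge1$, and the parallel case from linearity. At a sequence or condition, any division $(x_1,x_2)$ of $x$ gives the division $(Ux_1,Ux_2)$ of $Ux$. At a loop, apply (2) to $f(y)=F^{\mathcal A}_{\sigma_1}(xy/T)$. For each $Z\in\mathcal B_T$, we obtain
$$\mathbb E F^{\mathcal A}_\sigma(Ux)\le T\,\mathbb E F^{\mathcal A}_{\sigma_1}(UZx/T)\le T\,\mathbb E F^{\mathcal B}_{\sigma_1}(Zx/T).$$
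Take the infimum over $Z$. □

**Lemma 3.** *If $F^{\mathcal B}_\sigma(x)<\infty$ for some rule $\mathcal B$, then for each $\lambda>0$ there is a width-one plan with time at most $(1+1/\lambda)x$ and cost at most $(1+\lambda)F^{\mathcal B}_\sigma(x)$.*

*Proof.* Let $\Pr(U\ge u)=1/u$ for $u\ge1$. If $f$ is the indicator of $(0,a)$ or $(0,a]$, then $\mathbb E f(Uz)=(1-z/a)^+$, which is convex in $z$. Every nonnegative nonincreasing $f$ is an integral of such indicators, allowing $a=\infty$. Jensen's inequality therefore gives (2) for $\mathcal A=\mathcal S$.

Now $\Pr(U\le1+1/\lambda)=1/(1+\lambda)$. By Lemma 2 and monotonicity, $F^{\mathcal S}_\sigma((1+1/\lambda)x)\le(1+\lambda)F^{\mathcal B}_\sigma(x)$. □

**Coarse splits.** Fix $0<\epsilon\le1/100$ and set
$$m=1+\lceil200\epsilon^{-2}\ln(1/\epsilon)\rceil,\qquad N=\lceil4m/\epsilon^2\rceil,\qquad R=N^{2m}.$$
Call a value $z$ *near* if $|z-1|<\epsilon$, and *far* otherwise. Define the *coarse rule* $\mathcal C$ as follows.

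- For $T\le N$, it has the splits of $\mathcal E_T$ with at most one distinct near value.
- For $T>N$, it has the trivial split and all splits with exactly two values, both far. Their probabilities are unrestricted.

We first show that coarse splits lose little. We then show that they lead to small width.

**Lemma 4.** *For all $\sigma$ and $x$, we have $F^{\mathcal C}_\sigma((1+13\epsilon)x)\le F^{\mathcal E}_\sigma(x)$.*

*Proof.* We construct positive random variables $V$ and $V'$ that satisfy (2), with $\mathcal A=\mathcal C$ and $\mathcal B=\mathcal E$, for $T\le N$ and $T>N$ respectively.

*Small loop counts.* For a split $Y$, put
$$\kappa_Y(y)=\frac{\mathbb E(Y-y)^+-(1-y)^+}{y^2}\ge0,\qquad D_Yf(x)=\mathbb E f(xY)-f(x).$$
For smooth $f$, Taylor's formula gives $D_Yf(x)=\int\kappa_Y(y)\,(xy)^2f''(xy)\,dy$.

Let $h=4\epsilon$. Write $\kappa_h$ and $D_h$ for these objects when the split is uniform on $\{1-h,1+h\}$, so that $\kappa_h(y)=(h-|y-1|)^+/(2y^2)$. Then
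$$\int\kappa_h\,D_Yf=\int\kappa_Y\,D_hf,\tag{3}$$
because both sides equal $\iint\kappa_h(v)\kappa_Y(y)(vy)^2f''(vy)\,dv\,dy$. Let $V$ have density proportional to $\kappa_h$.

View $Z\in\mathcal E_T$ as $T$ equally likely entries, of which $\ell$ are near. If $\ell\le1$, then $Z\in\mathcal C_T$ and (2) is immediate. Otherwise let $\mu$ be the mean of the near entries, and let $Y$ be a uniformly chosen near entry divided by $\mu$. Then $|Y-1|\le2\epsilon/(1-\epsilon)\le2h/3$. Among splits in this range, the two-point split at the endpoints maximizes $\mathbb E(Y-y)^+$. Hence $\kappa_Y\le\frac23\kappa_h$.

Put $\beta=2\lfloor\ell/2\rfloor/\ell\ge2/3$. Given $V=v$, choose a list of $\ell$ entries as follows. With probability $\kappa_Y(v)/(\beta\kappa_h(v))$, take $\lfloor\ell/2\rfloor$ entries $1+h$, equally many entries $1-h$, and an entry 1 if $\ell$ is odd. Otherwise take all entries equal to 1. Let $Y'$ be a uniformly chosen entry of this list. By (3), for every smooth $f$,
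$$\mathbb E f(VY')-\mathbb E f(V)=\frac{\int\kappa_YD_hf}{\int\kappa_h}=\mathbb E f(VY)-\mathbb E f(V).$$
Thus $VY'$ and $VY$ have the same law.

Replace the near entries of $Z$ by $\mu$ times the chosen list, and call the result $Z'$. The values $\mu(1\pm h)$ are far, so either choice of list gives a split in $\mathcal C_T$. Moreover, $VZ'$ and $VZ$ have the same law. This proves (2).

*Large loop counts.* Let $g=1+2\epsilon$, and consider the grid $\{g^{i+\xi}:i\in\mathbb Z\}$. Let $J_\xi(z)$ be the random rounding of $z$ to its two grid neighbors that has mean $z$. If $\xi$ is uniform on $[0,1)$, the law of $J_\xi(z)/z$ does not depend on $z$. Let $V'\in[1/g,g]$ have this law.

Fix $\xi$. For convex $\phi$, the function $z\mapsto\mathbb E\phi(J_\xi(z))$ is the piecewise linear interpolation of $\phi$, and is convex. Hence $\mathbb E\phi(J_\xi(1))\le\mathbb E\phi(J_\xi(Z))$. Strassen's theorem [4] says that integrable variables $X,X'$ with $\mathbb E\phi(X)\le\mathbb E\phi(X')$ for all convex $\phi$ can be coupled so that $\mathbb E[X'\mid X]=X$.

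In this coupling, given $J_\xi(1)$, the ratio $J_\xi(Z)/J_\xi(1)$ is a split supported on powers of $g$. Any split is a mixture of the trivial split and two-valued splits with values in its support. All powers of $g$ other than 1 are far, so these splits belong to $\mathcal C_T$. Therefore $\mathbb E(L^{\mathcal C}_Tf)(J_\xi(1))\le\mathbb E f(J_\xi(Z))$. Averaging over $\xi$ proves (2) for $V'$.

*Combination.* Inequality (2) is preserved when $U$ is multiplied by an independent positive variable: condition on that variable and rescale $f$. With $V,V'$ independent, $U=gVV'/(1-h)$ thus satisfies (2) for all $T$. Also
$$1\le U\le g^2\,\frac{1+h}{1-h}\le1+13\epsilon.$$
Lemma 2 and monotonicity finish the proof. □

**Lemma 5.** *For real $j\ge0$, put $\theta_j=(1+\epsilon^2/100)^{1-j}$ and $\nu_j=(1+2/(\epsilon N))^j$. If $c>F^{\mathcal C}_\sigma(x)$ and $\lambda>0$, then $\sigma$ has a plan with*
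$$\text{width}\le N^{2j},\qquad\text{time}\le\nu_j(1+\theta_j/\lambda)x,\qquad\text{cost}\le\nu_j(1+\theta_j\lambda)c.$$

*Proof.* For $j\le1$ we have $\theta_j\ge1$, and Lemma 3 applies. For $j>1$, use induction on the block. Links are immediate. At a block with two parts, choose a division of the deadline with value less than $c$, and apply the hypothesis to both parts with the same $j$ and $\lambda$.

At a loop, choose $Z\in\mathcal C_T$ with $T\,\mathbb E F^{\mathcal C}_{\sigma_1}(xZ/T)<c$. If $Z$ is trivial, repeat one plan for the body, again with the same $j$ and $\lambda$. Otherwise let $z_i$ be the distinct values of $Z$, with probabilities $p_i$. Choose $y_i>0$ proportional to $F^{\mathcal C}_{\sigma_1}(xz_i/T)$, with $\sum_i p_iy_i=1$. Then $cy_i/T>F^{\mathcal C}_{\sigma_1}(xz_i/T)$, and the $y_i$ are ordered oppositely to the $z_i$.

Put $j_i=j-1$ for far values and $j_i=j-1/N$ for the near value, if there is one. There are at most $N$ far values, so
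$$\sum_iN^{2j_i}\le N^{2j}\left(1/N+e^{-2/N}\right)\le N^{2j}.$$
Apply the hypothesis to the body with deadline $xz_i/T$, cost $cy_i/T$, and parameters $j_i$ and $\lambda\sqrt{z_i/y_i}$. It gives plans $\pi_i$ with
$$t(\pi_i)\le\nu_{j_i}\frac xT\left(z_i+\frac{\theta_{j_i}}{\lambda}\sqrt{y_iz_i}\right),\qquad c(\pi_i)\le\nu_{j_i}\frac cT\left(y_i+\theta_{j_i}\lambda\sqrt{y_iz_i}\right).\tag{4}$$
We claim that
$$\sum_ip_i\theta_{j_i}\sqrt{y_iz_i}\le\theta_j.\tag{5}$$

Let $\Delta=\sum_i p_i(\sqrt{y_i}-\sqrt{z_i})^2$, so that $\sum_i p_i\sqrt{y_iz_i}=1-\Delta/2$. Chebyshev's sum inequality for oppositely ordered sequences, together with $\sum_i p_i\sqrt{y_i}\le1$, gives $1-\Delta/2\le\sum_i p_i\sqrt{z_i}$. Equivalently,
$$\sum_ip_i(\sqrt{z_i}-1)^2\le\Delta.$$
A far value satisfies $(\sqrt z-1)^2\ge\epsilon^2\max\{1,z\}/9$. Since $\sqrt{yz}\le2z+(\sqrt y-\sqrt z)^2/4$, we obtain
$$\sum_{i\text{ far}}p_i\sqrt{y_iz_i}\le18\Delta/\epsilon^2+\Delta/4\le19\Delta/\epsilon^2.$$
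Far values have $\theta_{j_i}/\theta_j=1+\epsilon^2/100$.

If there is a near value, then $T\le N$ and some far value has probability at least $1/N$. In that case $\Delta\ge\epsilon^2/(9N)$, and the near value has
$$\theta_{j_i}/\theta_j\le1+\epsilon^2/(100N)\le1+0.09\Delta.$$
The left side of (5) is therefore at most $\theta_j(1-\Delta/2+0.19\Delta+0.09\Delta)$, which proves the claim.

If $T\le N$, use $\pi_i$ in $p_iT$ iterations. The required bounds follow from (4) and (5).

If $T>N$, let $z_1<z_2$ be the two values. Then $p_1=(z_2-1)/(z_2-z_1)\ge\epsilon/2$. Use $\pi_1$ in $\lceil p_1T\rceil$ iterations and $\pi_2$ in the rest. Each count is at most $(1+2/(\epsilon N))p_iT$. This factor equals $\nu_j/\nu_{j-1}$, so the bounds hold again. □

**Theorem 2.** *Let $K=2$ and $M=1$, and let $\pi$ be a plan for any state.*

*(a) For each $\lambda>0$, some width-one plan for that state has time at most $(1+1/\lambda)t(\pi)$ and cost at most $(1+\lambda)c(\pi)$.*

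*(b) For $0<\epsilon\le1/100$, some plan for that state of width at most $R=2^{O(\epsilon^{-2}\log^2(1/\epsilon))}$ has both weights at most $1+16\epsilon$ times those of $\pi$.*

*Proof.* First suppose that the link weights are positive. Part (a) follows from (1) and Lemma 3.

For (b), inequality (1) and Lemma 4 give $F^{\mathcal C}_\sigma((1+13\epsilon)t(\pi))\le c(\pi)$. Apply Lemma 5 with $j=m$ and $\lambda=1$, and let $c$ decrease to $c(\pi)$. The limit is attained because there are finitely many plans. We have $\theta_m\le\epsilon$ and $\nu_m\le e^{\epsilon/2}\le1+\epsilon$. Finally, $(1+\epsilon)^2(1+13\epsilon)\le1+16\epsilon$.

For nonnegative weights, add a positive constant to every link weight and let it tend to zero, again using finiteness. □

Theorem 2 shows that the required width does not depend on the workflow. We now pass to any number of metrics.

**Theorem 3.** *For all $0\le M\le K$, we have $P_{K,M}(1)=K$.*

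*Proof.* Merge the time metrics as in Lemma 1(b), and put $c=\sum_{k>M}w_k/W_k$. An optimal plan has $t\le M\eta_\infty$ and $c\le(K-M)\eta_\infty$. If $0<M<K$, Theorem 2(a) with $\lambda=M/(K-M)$ gives a 1-plan with $t,c\le K\eta_\infty$. If $M\in\{0,K\}$, only one merged metric remains, and repeating the best iteration of each loop loses nothing.

For the lower bound, repeat $K$ times a task whose $K$ candidates have the unit vectors as weights. With $W=(1,\dots,1)$, we have $\eta_\infty=1$ and $\eta_1=K$. □

**Theorem 4.** *For $0<\epsilon\le1/100$, every workflow has a plan of width at most $6(K+1)^5\epsilon^{-3}R$ with*
$$\eta\le(1+21\epsilon)\max\{M,1\}\,\eta_\infty.$$

*Proof.* By Theorem 3 we may assume $\eta_\infty>0$. Merge the time metrics by Lemma 1(b), or add a zero time metric if $M=0$. Then rescale each metric. It suffices to prove the following for $M=1$: if a plan has all $K$ weights at most 1, then some plan of width at most $6K^5\epsilon^{-3}R$ has all weights at most $1+21\epsilon$. We may assume that $K\ge2$ and that all loop counts are at least 2.

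The *contribution* of an execution is its weight vector multiplied by the probabilities of the condition branches above it. Let $c(e)$ be the sum of the cost coordinates of the contribution of $e$, and let $s(e)$ be the sum of all its coordinates. Both are nonincreasing down the execution tree. Both are additive over iterations, and $c$ is additive over the children of every execution.

Call $e$ *heavy* if $c(e)>\epsilon/K$, *light* otherwise, and *tiny* if $s(e)\le\epsilon^2/K^2$. An antichain contains at most $H=K^2/\epsilon$ heavy executions.

*Step 1: bound the heavy part.* Among the heavy iterations that have a tiny sibling, take the topmost ones and overwrite each by such a sibling. They form an antichain, so each weight of the plan rises by at most $H\epsilon^2/K^2=\epsilon$. The new copies are light, and surviving executions keep their labels.

Every surviving heavy iteration has a sibling that is not tiny. Its original value of $s$ is thus less than its parent's by more than $\epsilon^2/K^2$. Since $s\le K$, a path from the root contains at most $K^3/\epsilon^2$ such iterations. The heavy executions form a tree with at most $H$ leaves. Hence at most $D=K^5/\epsilon^3$ heavy iterations and at most $D+H$ heavy loop executions survive.

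*Step 2: divide the light part.* In each heavy loop execution, divide the light iterations greedily into batches with $c\le2\epsilon/K$, all but one having $c\ge\epsilon/K$. There are at most $2H+(D+H)$ batches in total. Regard each batch as a plan for a loop with a smaller count.

The *pieces* are these batches and the light children of the other heavy executions. If the root is light, it is the only piece.

*Step 3: replace the pieces.* For a piece $i$, let $\mathcal P_i$ contain its possible replacements of width at most $R$ whose time is at most $1+16\epsilon$ times its own. Apply Theorem 2(b) to each nonnegative linear combination of the cost metrics. By the separating hyperplane theorem, some convex combination of plans in $\mathcal P_i$ has every cost at most $1+16\epsilon$ times that of the piece.

Consequently the following linear program is feasible. It chooses a distribution on each $\mathcal P_i$, and requires each of the $K-1$ total cost contributions to be at most $1+16\epsilon$ times its current value. At a vertex of this program, at most $K-1$ distributions are not concentrated on one plan. For each of these exceptional pieces, use instead the plan supplied by Theorem 2(b) for the sum of the costs. It has $c\le(1+16\epsilon)2\epsilon/K$.

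Every weight of the resulting plan is at most $(1+\epsilon)(1+16\epsilon)+3\epsilon\le1+21\epsilon$. By induction on the heavy tree, its width is at most $R$ times one plus the number of heavy iterations and batches. This is at most $R(1+2D+3H)\le6DR$. □

By Theorem 1, Algorithm 1 attains the guarantees of Theorems 3 and 4 within a further factor $1+\epsilon$, in polynomial time for fixed $K$ and $\epsilon$. For $M\le1$ and fixed $K$, solving for $\epsilon$ in Theorem 4 gives
$$P_{K,M}(r)\le1+O\!\left(\frac{\log\log r}{\sqrt{\log r}}\right).$$

## 4 Worst-Case Performance Evaluation

### 4.1 Evaluation Instances

We evaluate bounded binding analytically, on one family of workflows. The lower bounds apply to all $r$-plans, whatever their width. Metrics not mentioned are set to zero.

Fix a depth $d$ and a finite set $\mathcal V$ of *moves*. For every sequence $\mathbf v\in\mathcal V^j$ with $j\le d$, create a component $X_{\mathbf v}$ whose candidates are the strings in $\{-1,+1\}^j$. The component for the empty sequence is the entry portal.

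A link $L_{\mathbf v}$ joins $X_{\mathbf v}$ to the exit portal, with weights specified below. For $j<d$ and $v\in\mathcal V$, a link $I_{\mathbf vv}$ of weight zero joins $X_{\mathbf v}$ to $X_{\mathbf vv}$. It allows a string to be followed only by its two one-symbol extensions. Put $B_{\mathbf v}=L_{\mathbf v}$ for $j=d$. For $j<d$, let $B_{\mathbf v}$ be the parallel composition of $L_{\mathbf v}$ and the loops
$$2\times(I_{\mathbf vv};B_{\mathbf vv}),\qquad v\in\mathcal V.$$
The workflow is $B_\emptyset$. Each execution of $B_{\mathbf v}$ carries a string, namely its entry candidate. The *full plan* uses both extensions in every loop execution.

### 4.2 Evaluation Results

**Theorem 5.** *For $K\ge2$ and $r\ge2$,*
$$P_{K,1}(r)\ge1+\frac1{128\lceil2\sqrt{\log_2r}\,\rceil}.$$

*Proof.* Let $k=\lceil2\sqrt{\log_2r}\,\rceil$, $d=k^2$ and $\alpha=1/(2k)$. Take a single move, and index blocks by their depth.

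Define $z(\emptyset)=2$. Appending $\pm1$ to a string $s$ changes $z(s)$ by $\pm\alpha$ if $1<z(s)<3$, and leaves it unchanged otherwise. At $s$, the link $L_j$ has time $2^{-j}z(s)$ and cost $2^{-j}(4-z(s))/(d+1)$. Take $W=(2,2)$. The two extensions of $s$ have mean value $z(s)$, so the full plan has weights $(2,2)$. Hence $\eta_\infty\le1$.

Consider any plan $\pi$ with $\eta(\pi)\le1+\alpha/64$. Descend from the root, choosing an iteration uniformly at every level, and let $\mathcal F_j$ record the first $j$ choices. Let $S_j$ be the string reached, let $Z_j=z(S_j)$, and let $V_j$ be $2^j$ times the time of the execution of $B_j$ reached. Then $V_j\ge Z_j$ and $V_j\ge\mathbb E[V_{j+1}\mid\mathcal F_j]$.

Define a martingale by $U_0=V_0$ and
$$U_{j+1}=U_j+V_{j+1}-\mathbb E[V_{j+1}\mid\mathcal F_j].$$
By induction $U_j\ge V_j$, so $G_j=U_j-Z_j\ge0$. The cost of $\pi$ is $4-\frac1{d+1}\sum_{j=0}^d\mathbb E Z_j$. Therefore
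$$\Gamma:=\sum_{j=0}^d\mathbb E G_j=(d+1)\bigl(t(\pi)+c(\pi)-4\bigr)\le\alpha d/8.$$

Call a step $j<d$ *frozen* if $Z_j\in\{1,3\}$. Otherwise call it *branching* if its two iterations use different strings, and *lazy* if they use the same string.

At a lazy step, $|\mathbb E[G_{j+1}\mid\mathcal F_j]-G_j|=\alpha$, so $G_j+\mathbb E[G_{j+1}\mid\mathcal F_j]\ge\alpha$. The expected number of lazy steps is at most $2\Gamma/\alpha\le d/4$.

To count frozen steps, put $\Phi_j=(Z_j-2)^2+2(Z_j-2)G_j$. Then $\Phi_0=0$, and expansion gives
$$\Phi_{j+1}-\Phi_j=2(Z_j-2)(U_{j+1}-U_j)+2(Z_{j+1}-Z_j)G_{j+1}+(Z_{j+1}-Z_j)^2.$$
The first term has mean zero. Since $\alpha^2d=1/4$, we get $\mathbb E\Phi_j\le2\alpha\Gamma+\alpha^2d\le5/16$. Step $j$ is frozen with probability at most $\mathbb E(Z_j-2)^2\le5/16+2\mathbb E G_j$. The expected number of frozen steps is thus at most $5d/16+2\Gamma\le7d/16$.

It follows that at least $5d/16$ steps branch in expectation. Writing $\mathsf H$ for entropy in bits, we have
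$$\mathsf H(S_d)=\sum_{j<d}\mathsf H(S_{j+1}\mid S_j)\ge\sum_{j<d}\mathsf H(S_{j+1}\mid\mathcal F_j)\ge5d/16.$$
So $\pi$ uses at least $2^{5d/16}>r$ candidates for the last component. Every $r$-plan therefore has $\eta>1+\alpha/64$. □

Theorem 5 matches the rate in Theorem 4 up to a factor $\log\log r$. With two or more time metrics, the price does not tend to 1 at all.

**Theorem 6.** *For $M\ge2$ and every $r$, we have $P_{K,M}(r)\ge M$.*

*Proof.* Fix $\rho\in(1,M)$ and write $M/\rho=1+2\delta$. Put $\tau=\delta/(2Mr)$ and $\beta=\delta/M$. Choose $\alpha\le\tau\beta^2/4$ with $1/\alpha$ an integer. Let $D=2M/\alpha^3+1$ and $d=rD$.

The moves are the vectors in $[-\alpha,\alpha]^M$ whose coordinates are multiples of $\alpha^3$. For $\mathbf v=(v_1,\dots,v_j)$ and a string $s$, define
$$z_k(\mathbf v,s)=\prod_{i\le j}(1+s_iv_{i,k}).$$
Give $L_{\mathbf v}$ the time weights $2^{-j}z(\mathbf v,s)$ at $s$, and take $W=(1,\dots,1)$. By backward induction, every execution of $B_{\mathbf v}$ in the full plan has exactly these weights. Hence $\eta_\infty\le1$.

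Consider a plan with $\eta\le\rho$. For an execution $e$ of $B_{\mathbf v}$ at depth $j$, let $z(e)$ be the point associated with its string, and let $x(e)=2^jw(e)$. Coordinatewise, $x(e)\ge z(e)$. Also, $x(e)$ is at least the average of $x$ over the descendants of $e$ in any one deeper block $B_{\mathbf v'}$. Put
$$\varphi(e)=\sum_{k\le M}z_k(e)/x_k(e).$$
At the root, $\varphi\ge1+2\delta$.

*Claim.* Suppose that $e$ has depth at most $d-D$ and $\varphi(e)\ge1+\delta+2\tau M$. Then there is a block at most $D$ levels deeper in which the descendants of $e$ do not all carry the same string, and one of them has $\varphi\ge\varphi(e)-2\tau M$.

To prove the claim, append moves for as long as all descendants of $e$ in the current block carry a common string. Let $z$ be the point of this string, and put $u_k=z_k/x_k(e)$. Then $0<u_k\le1$. We will ensure that each move which preserves a common string increases
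$$\psi(u)=\sum_k(u_k+\tau u_k^2)$$
by at least $\alpha^3$. In particular, throughout this process,
$$\sum_ku_k\ge\varphi(e)-\tau M\ge1+\delta.\tag{6}$$

By (6), two coordinates $u_k,u_l$ are at least $\beta$. Put $g_i=u_i+2\tau u_i^2\le3$, and label the two coordinates so that $g_k\le g_l$. Choose the move with $v_k=\alpha$, with $v_l$ a multiple of $\alpha^3$ nearest to $-\alpha g_k/g_l$, and with all other coordinates zero. For either sign, the change in $\psi$ is
$$\pm\sum_ig_iv_i+\tau\sum_iu_i^2v_i^2\ge-3\alpha^3+\tau\beta^2\alpha^2\ge\alpha^3.$$
Since $\psi\le2M$ while there is a common string, the strings must differ within $D$ moves.

Let $z$ and $u$ be the values just before they first differ. The function $x\mapsto\sum_kz_k/x_k$ is convex and decreasing. Hence some descendant $e'$ in the new block has $\sum_kz_k/x_k(e')\ge\sum_ku_k$. Since $z(e')\ge(1-\alpha)z$, inequality (6) gives
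$$\varphi(e')\ge(1-\alpha)\sum_ku_k\ge\varphi(e)-2\tau M.$$
This proves the claim.

Because $2\tau Mr=\delta$, we can apply the claim $r$ times, starting from the root $e_0$. The $i$th application gives two descendants $e_i,f_i$ of $e_{i-1}$ in one block, with different strings, and we continue from $e_i$. Among the strings of $f_1,\dots,f_r,e_r$, none is a prefix of another. Each of these executions lies in, or has descendants in, the block of $e_r$. The entry component of that block therefore uses at least $r+1$ candidates. Thus $\eta_r>\rho$. Let $\rho$ tend to $M$. □

Theorems 4 and 6 give $\lim_{r\to\infty}P_{K,M}(r)=\max\{M,1\}$. Theorems 3 and 6 give $P_{K,K}(r)=K$ for every $r$.

Both constructions rely on links that tie one choice to the next. Call a workflow *decoupled* if every component with several candidates is the middle of a sequence of two links whose other terminals have one candidate. Such a sequence is a task with a list of weight vectors, as in classical service selection.

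**Theorem 7.** *For decoupled workflows with $K=2$, any $M$, and even $r$, we have $\eta_r\le(1+4/r)\eta_\infty$.*

*Proof.* Fix an optimal plan, and treat each link outside a task as a task with one option. For each task, let $\bar w$ be its mean weight vector over all its executions. Describe each candidate used by $y_k=w_k/\bar w_k$, with $0/0=0$. Some candidate used has $y_1+y_2\le2$.

Divide $[0,2]$ into $r/2$ equal intervals. For each $k\in\{1,2\}$ and each interval, consider the used candidates whose $y_k$ lies in it, and keep one that minimizes the other coordinate. At most $r$ candidates are kept. Any used candidate with some $y_k\le2$ has a kept replacement of weight at most $w+(4/r)\bar w$. Any other used candidate is dominated by one with $y_1+y_2\le2$, and can take its replacement.

By subadditivity, each end-to-end weight rises by at most $4/r$ times the value obtained by giving every task execution its mean weight. That value is at most the original weight. Indeed, by induction and convexity of the maximum, a block evaluated at the means has weight at most the average over its actual executions. □

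## 5 Related Work

Loops have long been treated in service selection. Zeng et al. [5] unfold them, and Ardagna and Pernici [6] use loop peeling. Klein et al. [7] allow a probabilistic mixture of services per task over repeated executions. Trummer et al. [3] give a fully polynomial approximation scheme for the Pareto set of selections with one service per task. Huang et al. [1] include link weights and multiply a loop body by its count. These works optimize within a chosen binding model. We know of no earlier worst-case comparison between $r$ services per component and free re-selection in nested workflows.

The closest rounding result is due to Skutella [8]. For the discrete time-cost tradeoff problem, he rounds each activity of a linear relaxation separately, losing factors $\alpha$ and $\alpha/(\alpha-1)$. This technique gives the decoupled case of Theorem 2(a). With link weights, separate rounding may select an expensive or forbidden pair of services, and Lemma 2 avoids that problem. Merging metrics by their normalized maximum follows Xue et al. [9]. Theorems 2(b) and 4–6 concern the range beyond a single binding, which these results do not address.

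Several tools come from other settings. Randomly shifted grids are used to make decisions change rarely in the lazy leader algorithm of Kalai and Vempala [10]. The last step of Theorem 4 is a Shapley–Folkman argument [11]. The choice of moves tangent to a level set in Theorem 6 is the strategy of Spencer's balancing games [12], also used by Kohn and Serfaty [13].

Finally, our recursion resembles a multi-objective stochastic game, with loops supplying mixtures and parallel blocks supplying an adversary. Chen et al. [14] study such games, and Delgrange et al. [15] study pure bounded-memory strategies in multi-objective Markov decision processes. The resource limited here is different: it is the number of services of one component that a plan ever uses.

## 6 Conclusions

For workflows of sequences, parallel blocks, mean-value conditions and fixed-count loops, binding one service per component loses a factor of exactly $K$ in the worst case. Allowing more services lowers this price to $\max\{M,1\}$ in the limit. With one time metric and fixed $K\ge2$, the number of services needed for a factor $1+\epsilon$ is exponential in $\epsilon^{-2}$, up to logarithmic factors in the exponent, and is independent of the size of the workflow.

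The factor $\log\log r$ between Theorems 4 and 5 remains open. Our lower-bound instances also have large depth and large candidate sets, so sharper bounds may hold for shallow workflows.
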